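\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\Eo}{E_{\mathrm{ord}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Axiomatic Cost of Stochastic Dominance\\ under Uniform Tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meir showed that the Kelly, G\"ardenfors and Responsiveness axioms entail every better-reply in Plurality with uniform random tie-breaking. Suppose these three axioms are free, and we add any finite list of universal axioms on sets that are sound for expected utility and whose side conditions depend only on the transition counts of a finite automaton. We prove that some stochastic dominance between sets of sizes $k<K$ then needs
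$$\Omega\Big(\min_{(a,b)}\big(\log(a+b)+|aK-bk|\big)\Big)-1$$
instances of the added axioms, where $(a,b)$ ranges over nonzero pairs of nonnegative integers. Two simple axioms attain this order for all sizes. For a scoring rule on $m$ candidates in which $w$ entries differ from the most common one, the optimal worst-case number of instances for a better-reply is zero if $w=1$ (Plurality and Veto), and otherwise has order $\min\{w,\log m\}$, up to an additive constant.
\end{abstract}

\section{Introduction}
A voter ranks the candidates $C=\{1,\ldots,m\}$ in this order, so that $1$ is best. An election returns a nonempty set of tied candidates, and one of them is drawn uniformly. For a set $S$ and a threshold $t\in\{0,\ldots,m\}$, let $g_t(S)=|S\cap\{1,\ldots,t\}|$ and $\bar g_t(S)=|S|-g_t(S)$. A set $X$ \emph{stochastically dominates} a set $Y\neq X$, written $X$ SD $Y$, if
$$g_t(X)/|X|\ \geq\ g_t(Y)/|Y|\qquad\text{for all } t.$$
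Equivalently, $u(X)>u(Y)$ for every strictly decreasing utility $u$, where $u(S)$ is the mean of $u$ on $S$. A change of ballot is a \emph{better-reply} if the new winner set stochastically dominates the old one.

\citet{meir} proved that three classical axioms entail all better-replies in Plurality. He also observed that they miss some other SD comparisons, and to reach those he passed from sets to multisets. We ask how far his result can be extended if we keep to sets but allow further axioms.

For example, $\{1,3\}$ SD $\{1,2,3,4\}$, and the three axioms do not entail this. They do entail $\{1,3\}\succ\{2,4\}$. One use of the principle that a disjoint union lies between its parts completes the argument. We will see that Plurality and Veto are the only scoring rules (for $m\geq 6$) that need no such extra step, and we determine how many steps the other rules need.

\subsection{Axioms}
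In the table, $a,b$ are candidates and all compared sets are nonempty. The first three axioms are those of \citet{meir}.\footnote{His table displays the first half of G, and his proofs use both halves. Our K implies both of his forms of Kelly's axiom.} The last is a form of von Neumann--Morgenstern independence for sets.

\begin{center}
\small
\begin{tabular}{|l|p{3.7cm}|p{6.2cm}|}
\hline
Axiom & Name and reference & Definition\\
\hline\hline
\textbf{K} & \citet{kelly} & $X\neq Y,\ \max X\leq\min Y\ \Rightarrow\ X\succ Y$\\
\hline
\textbf{G} & \citet{gardenfors} & $a<\min X\ \Rightarrow\ \{a\}\succ X\cup\{a\}\succ X$\\
 & & $a>\max X\ \Rightarrow\ X\succ X\cup\{a\}\succ\{a\}$\\
\hline
\textbf{R} & Responsiveness \citep{roth} & $a<b,\ a,b\notin X\ \Rightarrow\ X\cup\{a\}\succ X\cup\{b\}$\\
\hline\hline
\textbf{A} & Averaging \citep{fishburn,gms} & $X\cap Y=\emptyset,\ X\succ Y\ \Rightarrow\ X\succ X\cup Y\succ Y$\\
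\hline
\textbf{P} & Proportional independence & If $X\cap X'=Y\cap Y'=\emptyset$, $|X||Y'|=|X'||Y|$, $X\succ Y$ and $X'\succ Y'$, then $X\cup X'\succ Y\cup Y'$\\
\hline
\end{tabular}
\end{center}

A lower bound needs some restriction on what an axiom may say, since ``if $X$ SD $Y$ then $X\succ Y$'' would settle everything in one step. We encode a tuple $(S_1,\ldots,S_v)$ of subsets of $C$ as a word of length $m$ over $\{0,1\}^v$, whose $c$-th letter records which of the sets contain $c$.

\begin{definition}\label{def:axiom}
An \emph{axiom} consists of a number $v\geq1$, a \emph{side condition} on tuples $(S_1,\ldots,S_v)$, and a Boolean combination $\Phi$ of comparisons $S_i\succeq S_j$. An \emph{instance} is the assertion of $\Phi$ for one tuple that meets the side condition and whose compared sets are nonempty. The axiom is
\begin{itemize}
\item \emph{sound} if, for every $m$ and every strictly decreasing $u$, all instances hold when sets are ranked by $u(S)$;
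\item \emph{counting} if there is a deterministic finite automaton such that the side condition depends only on how many times each transition is used when the automaton reads the tuple;
\item \emph{ordinal} if the side condition depends only on the last state of such an automaton.
\end{itemize}
A \emph{system} is a finite set of sound counting axioms. It is \emph{ordinal} if all its axioms are ordinal.
\end{definition}

The transition counts determine the last state, so ordinal axioms are counting. Ordinal side conditions include everything that can be said in monadic second-order logic using membership and the order on $C$ \citep{buchi}. A counting axiom may also impose arbitrary conditions, even undecidable ones, on $m$ and on the sizes of Boolean combinations of the $S_i$. Both A and P are sound, A is ordinal, and P is counting. Restricted independence \citep{gms} is also a sound counting axiom. Axioms on multisets, and axioms that quantify existentially over compared sets, are outside the definition.

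\begin{definition}
A collection of instances \emph{entails} $X\succ Y$ if $X\succ Y$ holds in every complete and transitive relation on the nonempty subsets of $C$ that satisfies these instances and all of K+G+R. The \emph{cost} of $X\succ Y$ in a system is the least number of its instances that entail $X\succ Y$, or $\infty$ if no collection does.
\end{definition}

Thus K+G+R, transitivity, completeness and case analysis are all free, and an instance is paid for only once.

\subsection{Contribution}
Logarithms are to base $2$. For $1\leq k<K$ define
\begin{align*}
E(k,K)&=\min\{\log(a+b)+|aK-bk|\},\\
\Eo(k,K)&=\min\{\log(a+b)\ :\ |aK-bk|\leq1\},
\end{align*}
where $(a,b)\neq(0,0)$ ranges over pairs of nonnegative integers. We prove three results. The constants $c,c'>0$ depend only on the system.
\begin{enumerate}
\item For all $k<K\leq m$ we give an explicit SD comparison between a $k$-set and a $K$-set. It costs at least $cE(k,K)-1$ in every system, and at least $c\Eo(k,K)-1$ in every ordinal system (Theorem~\ref{th:lower}).
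\item Both bounds are tight up to constants for every pair of sizes. Any SD comparison between a $k$-set and a $K$-set costs at most $8E(k,K)$ with A+P, and at most $6\Eo(k,K)$ with A (Theorem~\ref{th:upper}). These derivations follow the Euclidean algorithm on $(k,K)$.
\item Consider a scoring vector in which $w\geq1$ entries differ from the most common one, with any number of voters. If $w=1$ then all better-replies cost zero. If $w\geq2$ then some better-reply costs at least $c'\min\{w,\log m\}-1$ in every system, and at least $c'\log m-1$ in every ordinal system. Both orders are attained (Theorem~\ref{th:scoring}).
\end{enumerate}
In particular, already for 2-approval, no ordinal system entails all better-replies at bounded cost.

The Plurality case of the third result is due to \citet{meir}, and the first step of our upper bound is his match-domination. \citet{ces} characterize set extensions that are consistent with expected utility, and \citet{fishburn}, \citet{gms} and \citet{ksw} axiomatize rankings by mean utility. We know of no earlier bound on the length of derivations in this setting. The closest result in spirit is the tight bound of \citet{ppps} on the length of axiomatic explanations of Borda outcomes. Their axioms concern voting rules, whereas ours concern a voter's preference over sets. The optimality of the Euclidean algorithm was studied in a different model by \citet{dm}, and we make no claim about that model.

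Counting side conditions generalize deterministic Parikh automata \citep{kr}. The proof of Lemma~\ref{lemma:cycles} uses two standard tools: describing a run by a flow, and bounding the generators of a cone by determinants, as in \citet{gs}.

\section{A Lower Bound for Every System}
Write $S\rhd T$ if $S\succ T$ follows by a chain of comparisons from K+G+R. Each such comparison is a stochastic dominance, so $\rhd$ is a strict partial order contained in SD.

\begin{lemma}\label{lemma:free}
If $S\rhd T$, then for every $t$ at least one of the following holds:
$$\text{(a) }\bar g_t(S)=0;\qquad \text{(b) }g_t(T)=0;\qquad \text{(c) }g_t(S)\geq g_t(T)\text{ and }\bar g_t(S)\leq\bar g_t(T).$$
\end{lemma}
\begin{proof}
A comparison from K satisfies (a) or (b), and one from R satisfies (c). In G, the comparison $X\cup\{a\}\succ X$ satisfies (c) if $a\leq t$, and (b) otherwise. The comparison $X\succ X\cup\{a\}$ satisfies (c) if $a>t$, and (a) otherwise. The other two comparisons in G are cases of K.

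Now suppose the claim holds for $(S,T)$ and $(T,U)$, and that $\bar g_t(S)>0$ and $g_t(U)>0$. Then $(T,U)$ satisfies (a) or (c), and either gives $g_t(T)>0$. Hence $(S,T)$ satisfies (c), so $\bar g_t(T)>0$. Therefore $(T,U)$ satisfies (c), and so does $(S,U)$.
\end{proof}

For the rest of this section fix $1\leq k<K\leq m$ and let
\begin{equation}\label{eq:pair}
X=\{\floor{jK/k}+1\ :\ 0\leq j<k\},\qquad Y=\{1,\ldots,K\}.
\end{equation}
For $0\leq t\leq K$ we have $g_t(X)=\ceil{kt/K}$, and so
$$F(t):=Kg_t(X)-kg_t(Y)=(-kt)\bmod K\ \geq\ 0.$$
Thus $X\subset Y$ and $X$ SD $Y$.

Fix a system. Add to it a trivial ordinal axiom with $v=2$, whose side condition and formula are always true. The \emph{signature} of a word is the list of its distinct letters in order of first appearance. There are finitely many signatures, so by taking a product we may assume that the state of each automaton determines the signature of the word read so far. Let $D\geq4$ bound the number of transitions of each automaton. Then each automaton has at most $D/2$ states, and $v\leq D/2$.

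Suppose that $s-1$ instances entail $X\succ Y$, and add the trivial instance on $(X,Y)$. Give each of the $s$ instances its own copy of its automaton, together with the run on its word. Let $\M$ be the family of sets that occur in the $s$ tuples, and put
$$N=sD,\qquad H=(D+1)^{2N}.$$
In total there are at most $N$ transitions, $N/2$ states and $N/2$ tuple coordinates.

The idea is to alter the words so that every instance still applies, while the fraction of good candidates in $X$ falls below that in $Y$. Different instances may alter their words in different ways, as long as they agree on two numbers for each set.

\begin{definition}
A \emph{rewriting} gives each instance a new word with a marked cut, and gives each $S\in\M$ integers $g(S),\bar g(S)$ with sum $n(S)$, such that:
\begin{itemize}
\item[(W1)] each new word meets the side condition and has the signature of the old word;
\item[(W2)] in the new word of an instance on $(S_1,\ldots,S_v)$, coordinate $i$ has $g(S_i)$ ones before the cut and $\bar g(S_i)$ ones after it;
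\item[(W3)] if $S,T\in\M$ and $S\rhd T$, then $g(S)/n(S)\geq g(T)/n(T)$, and in case of equality $n(S)-n(T)$ and $|S|-|T|$ have the same sign (positive, zero or negative).
\end{itemize}
\end{definition}
By (W1) and (W2), $n(S)>0$ exactly when $S$ is nonempty.

\begin{lemma}\label{lemma:rewrite}
Every rewriting satisfies $g(X)/n(X)\geq g(Y)/n(Y)$.
\end{lemma}
\begin{proof}
Give each nonempty $S\in\M$ the key
$$\frac{1}{n(S)}\big(g(S),\one_S(1),\ldots,\one_S(m)\big),$$
and rank these sets by their keys, with lexicographically larger keys preferred. Distinct sets have distinct keys, so this is a linear order.

We first show that the key order satisfies each instance. The new word of an instance on $(S_1,\ldots,S_v)$ encodes another instance $(S'_1,\ldots,S'_v)$ of the same axiom, possibly with a different number of candidates. Let $u(x)=1+\epsilon^x$ for positions $x$ before the cut and $u(x)=\epsilon^x$ after it, where $0<\epsilon<1$. This utility is strictly decreasing, and
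$$u(S'_i)=\frac{1}{n(S_i)}\Big(g(S_i)+\sum_{x\in S'_i}\epsilon^x\Big).$$
For small $\epsilon$, the comparison of $u(S'_i)$ with $u(S'_j)$ is decided by the ratios $g/n$. If these are equal, it is decided by the first letter $\omega$ of the new word with $\omega_i/n(S_i)\neq\omega_j/n(S_j)$, and it is a tie if there is no such letter. The keys of $S_i$ and $S_j$ are compared by the same rule, applied to the old word. The two words have the same signature, so the results agree. By soundness, $\Phi$ holds in the key order.

Next, the key order extends $\rhd$ on $\M$. Let $S\rhd T$. By (W3) we need only consider the case where the first entries of the keys are equal. Then for every candidate $x$, the differences
$$\frac{\one_S(x)}{n(S)}-\frac{\one_T(x)}{n(T)}\qquad\text{and}\qquad\frac{\one_S(x)}{|S|}-\frac{\one_T(x)}{|T|}$$
have the same sign. Since $S$ SD $T$, the first nonzero difference on the right is positive. So $S$ has the larger key.

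Finally, the union of the key order with $\rhd$ (on all nonempty subsets of $C$) is acyclic. Indeed, a cycle must use a key edge, and each maximal stretch of $\rhd$ edges in it joins two members of $\M$ and can be replaced by a key edge. Extend the union to a linear order. This order satisfies K+G+R and all the instances, so it ranks $X$ above $Y$. Hence $X$ has the larger key.
\end{proof}

For an interval $I$ of candidates, let $\beta(S)=|S\cap I|$ for $S\in\M$. For a transition $\tau$, let $\beta(\tau)$ be the number of times it is used while $I$ is read. A \emph{circulation} is an assignment of nonnegative integers to transitions under which inflow equals outflow at every state.

\begin{lemma}\label{lemma:cycles}
Let $\mu\geq1$ be an integer, and suppose $\beta(Y)>\mu H$. Then there are a circulation $\pi$ and nonnegative integers $p(S)$, $S\in\M$, such that:
\begin{enumerate}
\item for each instance and coordinate $i$, $p(S_i)$ is the sum of $\pi(\tau)$ over the transitions of that instance whose letter has $1$ in coordinate $i$;
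\item $\mu\pi(\tau)<\beta(\tau)$ whenever $\pi(\tau)>0$;
\item if $\beta(S)\geq\beta(T)$ then $0\leq\mu(p(S)-p(T))\leq\beta(S)-\beta(T)$, and the last inequality is strict if $\beta(S)>\beta(T)$;
\item $1\leq p(Y)\leq H$.
\end{enumerate}
Moreover, for either sign, each automaton has a walk with transition counts $\beta\pm\mu\pi$ and with the same endpoints as its walk on $I$.
\end{lemma}
\begin{proof}
List $\M$ as $T_1,T_2,\ldots$ in non-increasing order of $\beta$. Take nonnegative variables $x_0$, $x_\tau$ for each transition, $y_S$ for each $S\in\M$, and $z_j$ for $1\leq j<|\M|$. Impose the following homogeneous equations.
\begin{itemize}
\item At each state, outflow minus inflow of $(x_\tau)$ equals $\delta x_0$. Here $\delta\in\{0,\pm1\}$ is outflow minus inflow of the walk on $I$ at that state.
\item For each instance and coordinate $i$, $y_{S_i}$ is the sum of $x_\tau$ over the transitions of that instance whose letter has $1$ in coordinate $i$.
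\item $y_{T_j}-y_{T_{j+1}}=z_j$ for each $j$.
\end{itemize}
The counts $\beta$ give a solution $\xi$ with $x_0=1$.

There are at most $2N$ variables and $3N/2$ equations. Each equation has at most $D+1$ nonzero coefficients, all $\pm1$. By Hadamard's inequality every minor has absolute value at most $\Delta=(D+1)^N$. By Cramer's rule, every extreme ray of the cone of nonnegative solutions has an integer generator with entries at most $\Delta$. By Carath\'eodory's theorem, $\xi$ is a nonnegative combination of at most $2N\leq\Delta$ such generators.

Since $\xi(y_Y)>\mu\Delta^2$, some term $\lambda\rho$ of this combination has $\lambda\rho(y_Y)>\mu\Delta$. Hence $\lambda>\mu$ and $1\leq\rho(y_Y)\leq\Delta$. Also $\lambda\rho\leq\xi$ in every coordinate. In particular $\lambda\rho(x_0)\leq1$, which forces $\rho(x_0)=0$. Put $\pi(\tau)=\rho(x_\tau)$ and $p(S)=\rho(y_S)$. Then $\pi$ is a circulation, and (1), (2) and (4) hold. For (3), sum the inequalities $0\leq\mu\rho(z_j)\leq(\mu/\lambda)\xi(z_j)$ over the gaps between $S$ and $T$ in the list.

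By (2), the counts $\beta\pm\mu\pi$ have the same support as $\beta$, which is connected within each automaton. They also have the same outflow minus inflow at each state. Euler's theorem gives the required walks.
\end{proof}

\begin{theorem}\label{th:lower}
For every system there is $c>0$ such that for all $1\leq k<K\leq m$, the comparison $X\succ Y$ in (\ref{eq:pair}) costs at least $cE(k,K)-1$. If the system is ordinal, it costs at least $c\Eo(k,K)-1$.
\end{theorem}
\begin{proof}
We show that $E(k,K)\leq12N+\log H$, and that the same bound holds for $\Eo(k,K)$ if the system is ordinal. The theorem follows with
$$c=\frac{1}{D\,(12+2\log(D+1))}.$$

\medskip\noindent\textbf{General systems.}
If $K<9N$, the pair $(a,b)=(0,1)$ gives $E\leq k<9N$. So assume $\ell=\floor{K/(9N)}\geq1$. By Dirichlet's approximation theorem there are coprime $a,b$ with $0\leq a\leq b$, $1\leq b\leq\ell$ and
$$|aK-bk|\leq K/(\ell+1)<9N.$$
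If $b<36NH$ then $E\leq\log(72NH)+9N\leq12N+\log H$, as $N\geq4$. So assume $b\geq36NH$.

\emph{Step 1: any $b$ consecutive thresholds in $\{0,\ldots,K\}$ include one with $F(t)<3K/b$.}
Write them as $t=t_0+i$ with $0\leq i<b$. Then $F(t)/K$ is the fractional part of
$$\Big(-\frac{kt_0}{K}-\frac{ia}{b}\Big)+i\Big(\frac ab-\frac kK\Big).$$
Since $a,b$ are coprime, for some $i$ the first term is congruent modulo $1$ to a number in $[1/b,2/b)$. The second term has absolute value less than $1/(\ell+1)<1/b$. So for this $i$ the fractional part is less than $3/b$.

\emph{Step 2: choice of the interval.}
Mark each candidate at which some transition is used for the first or for the last time. There are at most $2N$ marks. They split the thresholds $0,\ldots,K$ into at most $3N$ groups of consecutive thresholds, so some group has at least $3\ell$ members. By Step~1 choose $t_1$ among its first $\ell$ members and $t_2$ among its last $\ell$ members, with
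$$F(t_1),F(t_2)\ <\ \mu:=\floor{3K/b}+1\ \leq\ 4K/b.$$
Let $I=\{t_1+1,\ldots,t_2\}\subseteq Y$. It contains no mark, so every transition used on $I$ is also used both before and after $I$. Moreover $|I|\geq\ell+1>K/(9N)\geq\mu H$. Take $\pi,p$ from Lemma~\ref{lemma:cycles}.

\emph{Step 3: two rewritings.}
In each run, replace the walk on $I$ by a walk with counts $\beta-\mu\pi$ and the same endpoints. Decompose $\mu\pi$ into directed cycles. Each cycle consists of transitions that are also used before and after $I$, so it can be spliced into the run on either side.
\begin{itemize}
\item Splice all cycles in before $I$, and cut at the start of the shortened walk. Then $g=g_{t_1}+\mu p$.
\item Splice all cycles in after $I$, and cut at the end of the shortened walk. Then $g=g_{t_2}-\mu p$.
\end{itemize}
In both cases every transition is used exactly as often as before. So (W1) holds, and (W2) holds with $n(S)=|S|$.

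For (W3), let $S\rhd T$. If $\bar g_{t_2}(S)=0$ then $S$ misses $I$, because every letter read on $I$ appears again later. Thus $p(S)=0$ and $g(S)/n(S)=1$. Likewise, if $g_{t_1}(T)=0$ then $T$ misses $I$ and $g(T)=0$. Otherwise case (c) of Lemma~\ref{lemma:free} holds at both thresholds, that is,
$$g_t(S)-g_t(T)\ \geq\ \max\{0,|S|-|T|\}\qquad\text{for }t=t_1,t_2.$$
By Lemma~\ref{lemma:cycles}(3), $g(S)-g(T)$ lies between these two differences. Hence $g(S)\geq g(T)$ and $\bar g(S)\leq\bar g(T)$, which gives (W3).

\emph{Step 4: conclusion.}
Let $f=Kp(X)-kp(Y)$. Lemma~\ref{lemma:rewrite} for the two rewritings gives
$$F(t_1)+\mu f\geq0\qquad\text{and}\qquad F(t_2)-\mu f\geq0.$$
As $f$ is an integer and $F(t_1),F(t_2)<\mu$, we get $f=0$. The pair $(p(X),p(Y))$ now shows $E\leq\log(2H)$.

\medskip\noindent\textbf{Ordinal systems.}
If $\gcd(k,K)>1$, let $t=K/\gcd(k,K)$, so that $F(t)=0$. Otherwise choose $0<t<K$ with $F(t)=1$. In both cases $0<t<K$, and $g_t(X)$ is coprime to $g_t(Y)=t$. Both pairs $(g_t(X),t)$ and $(\bar g_t(X),K-t)$ satisfy $|aK-bk|=F(t)\leq1$. Therefore
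$$\Eo\leq\log\big(2\min\{t,K-t\}\big),$$
and it suffices to show that $\min\{t,K-t\}\leq2H$.

Suppose $K-t>2H$, and apply Lemma~\ref{lemma:cycles} with $I=\{t+1,\ldots,m\}$ and $\mu=2$. For either sign, replace each walk on $I$ by a walk with counts $\beta\pm2\pi$ and the same endpoints, and cut after position $t$. The last states are unchanged, so (W1) holds. Also (W2) holds with $g=g_t$ and $\bar g=\bar g_t\pm2p$.

By Lemma~\ref{lemma:cycles}, $\bar g(S)=0$ exactly when $\bar g_t(S)=0$, and $\bar g(S)-\bar g(T)$ always has the sign of $\bar g_t(S)-\bar g_t(T)$. So for $S\rhd T$, the alternatives of Lemma~\ref{lemma:free} carry over to $g,\bar g$. Each of them gives $g(S)/n(S)\geq g(T)/n(T)$. Equality forces either $\bar g(S)=\bar g(T)=0$ or $g(S)=g(T)$, and in both cases $n(S)-n(T)$ has the sign of $|S|-|T|$. This proves (W3).

Since $F(t)=g_t(X)\bar g_t(Y)-g_t(Y)\bar g_t(X)$, Lemma~\ref{lemma:rewrite} gives
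$$F(t)\pm2\big(g_t(X)\,p(Y)-t\,p(X)\big)\geq0$$
for both signs. As $F(t)\leq1$, we get $g_t(X)p(Y)=t\,p(X)$. By coprimality $t$ divides $p(Y)$, so $t\leq H$.
\end{proof}

\section{A Matching Upper Bound}
For $1\leq k\leq K$, let $L(k,K)$ be the supremum of the cost with A, over all $m$ and all SD comparisons in either direction between a $k$-set and a $K$-set. Define $L'(k,K)$ in the same way for A+P, and put $L(0,K)=L'(0,K)=0$.

\begin{lemma}\label{lemma:euclid}
Let $1\leq k\leq K$, and write $K=qk+r$ with $0\leq r<k$.
\begin{enumerate}
\item If $k=1$ or $K-k\leq1$, then $L(k,K)=0$.
\item $L(k,K)\leq L(r,k)+4\log q+1$, and the same holds for $L'$.
\item $L'(k,K)\leq L(r,k)+2k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reversing the order on $C$ and the direction of all comparisons preserves SD and each of the five axioms. So we may assume that $X$ SD $Y$ with $X=\{x_0<\cdots<x_{k-1}\}$ and $Y=\{y_0<\cdots<y_{K-1}\}$.

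We use one consequence of R. If $S\neq T$ and some bijection maps each element of $S$ to an equal or worse element of $T$, then $S\rhd T$. Indeed, the order-preserving bijection then has the same property, and we can replace the elements of $T$ by their partners one at a time, from best to worst.

Let $i_j=\floor{jK/k}$. Split $Y$ into the blocks $\{y_i: i_j\leq i<i_{j+1}\}$ for $0\leq j<k$. Each block has size $q$ or $q+1$. For $0\leq h<q$ let $Z_h=\{y_{i_j+h}:0\leq j<k\}$, and put
$$Z=Z_0\cup\cdots\cup Z_{q-1},\qquad W=Y\setminus Z.$$
Thus $W$ consists of the last elements of the $r$ long blocks.

At $t=y_{i_j}$ we have $g_t(Y)/K>j/k$, so $g_t(X)\geq j+1$, that is, $x_j\leq y_{i_j}$. Hence $X=Z_0$ or $X\rhd Z_0$. This gives (1), by the argument of \citet{meir}: if $K=k$ then $Z_0=Y$; if $K=k+1$ then $Z_0\rhd Y$ by G; and if $k=1<K$ then $Z_0\rhd Y$ by K. From now on assume $k<K$.

If $r>0$ then $Z_{q-1}$ SD $W$. To see this, suppose $g_t(Z_{q-1})=j$. Only the first $j$ blocks can contribute to $g_t(W)$, and $i_j-jq=\floor{jr/k}$ of them are long. So $g_t(W)/r\leq j/k$.

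Suppose we have derived
\begin{equation}\label{eq:sandwich}
Z_0\succeq Z\succeq Z_{q-1},\qquad\text{with both comparisons strict if }q\geq2.
\end{equation}
If $r=0$ then $q\geq2$ and $X\succeq Z_0\succ Z=Y$. If $r>0$, derive $Z_{q-1}\succ W$, which compares a $k$-set with an $r$-set. Then $Z\succ W$, and one instance of A gives $Z\succ Z\cup W=Y$, so $X\succ Y$. It remains to bound the cost of (\ref{eq:sandwich}), which is zero for $q=1$. Its two halves are symmetric, so we treat the first.

For (2), we show by induction on $q$ that $2\log q$ instances of A suffice. We use only that the $Z_h$ are disjoint, have equal size, and get elementwise worse as $h$ grows. If $q$ is even, let $U=Z_0\cup Z_2\cup\cdots\cup Z_{q-2}$. Then $U\rhd Z\setminus U$, so one instance of A gives $U\succ Z$. By induction $Z_0\succeq U$ takes at most $2\log(q/2)$ more, for a total of at most $2\log q-1$. If $q\geq3$ is odd, the even case gives $Z_1\succ Z\setminus Z_0$ with at most $2\log(q-1)-1$ instances. Since $Z_0\rhd Z_1$, one more instance gives $Z_0\succ Z$.

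For (3), let $q\geq2$. Axiom K gives $\{y_{i_j}\}\succ\{y_{i_j},\ldots,y_{i_j+q-1}\}$ for each $j$. All these comparisons have size ratio $1:q$, so $k-1$ instances of P merge them into $Z_0\succ Z$.
\end{proof}

\begin{theorem}\label{th:upper}
For all $1\leq k<K$ we have $L(k,K)\leq6\Eo(k,K)$ and $L'(k,K)\leq8E(k,K)$.
\end{theorem}
\begin{proof}
Let $0\leq k<K$, let $(a,b)\neq(0,0)$ be nonnegative integers, and put $e=|aK-bk|$. It suffices to show that
\begin{align}
L(k,K)&\leq6\log(a+b)\qquad\text{if }e\leq1,\label{eq:L}\\
L'(k,K)&\leq6\log(a+b)+8e.\label{eq:Lp}
\end{align}
We prove (\ref{eq:L}) and then (\ref{eq:Lp}), each by induction on $k$. Both are trivial for $k=0$. For $k\geq1$ write $K=qk+r$ with $0\leq r<k$.

Suppose $k\leq e$. In (\ref{eq:L}) this means $k=1$, and the cost is zero. For (\ref{eq:Lp}), apply (\ref{eq:L}) to the sizes $r,k$ with the pair $(r,k)$. This gives $L(r,k)\leq6\log(2k)\leq6k$. By Lemma~\ref{lemma:euclid}(3), $L'(k,K)\leq8k\leq8e$.

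Suppose $k>e$. Then $a\geq1$, since otherwise $e=bk\geq k$. The integer $a'=b-aq$ satisfies $|a'k-ar|=e<k$, so $0\leq a'\leq a$. The induction hypothesis applies to the sizes $r,k$ with the pair $(a',a)$ and the same $e$. Now
$$\frac{a+b}{a'+a}=1+\frac{aq}{a'+a}\geq1+\frac q2.$$
The AM--GM inequality gives $(1+\frac q4+\frac q4)^6\geq\frac{729}{256}q^4>2q^4$. Hence
$$4\log q+1\leq6\log(a+b)-6\log(a'+a),$$
and Lemma~\ref{lemma:euclid}(2) completes the step for both inequalities.
\end{proof}

\section{The Cost of Better-Replies in Scoring Rules}
\begin{definition}
A \emph{scoring vector} is a nonconstant real vector $\alpha_1\geq\cdots\geq\alpha_m$. Each ballot gives $\alpha_i$ points to the candidate in position $i$, and the candidates with the highest total are the winners. The \emph{width} $w$ of the vector is $m$ minus the largest multiplicity of an entry.
\end{definition}
Up to positive affine transformations, the vectors of width $1$ are Plurality and Veto. The width of $j$-approval is $\min\{j,m-j\}$, and that of Borda is $m-1$. The number of voters is unrestricted, and the ballot that a voter abandons need not be truthful.

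\begin{theorem}\label{th:scoring}
Consider a scoring vector of width $w$ on $m$ candidates.
\begin{enumerate}
\item If $w=1$ then K+G+R entail every better-reply. If $w\geq2$ and $m\geq6$, they do not.
\item Every better-reply costs at most $8(1+\min\{w,\log m\})$ with A+P, and at most $6\log(2m)$ with A.
\item For every system there is $c'>0$, independent of $m$ and of the vector, such that if $w\geq2$ then some better-reply costs at least $c'\min\{w,\log m\}-1$. If the system is ordinal, this bound improves to $c'\log m-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with the upper bounds. Let $\alpha^*$ be a most common entry, and suppose one voter changes the winner set from $Y$ to $X$. A candidate that gains points either leaves a position worth less than $\alpha^*$ or enters a position worth more than $\alpha^*$. So at most $w$ candidates gain points, and likewise at most $w$ lose points.
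\begin{itemize}
\item If the winning score rises, all members of $X$ gained, so $|X|\leq w$.
\item If it falls, all members of $Y$ lost, so $|Y|\leq w$.
\item If it is unchanged, the members of $X\setminus Y$ gained and those of $Y\setminus X$ lost, so the sizes differ by at most $w$.
\end{itemize}
Thus the two sizes $k\leq K$ satisfy $\min\{k,K-k\}\leq w$. If $w=1$ or $k=K$, the cost is zero by Lemma~\ref{lemma:euclid}(1). Otherwise the pairs $(0,1)$, $(1,1)$ and $(k,K)$ give $E\leq1+\min\{w,\log m\}$, and the last pair gives $\Eo\leq\log(2m)$. Theorem~\ref{th:upper} now gives (2).

For the lower bounds, let $2\leq d\leq w$ and $q\geq2$ satisfy $d(q+1)\leq m$. Let $X,Y$ be the sets in (\ref{eq:pair}) for $k=d(q-1)$ and $K=dq$. We claim that a single voter can change the winner set from $Y$ to $X$.

For $i\leq d$ we have $\alpha_i>\alpha_{m-d+i}$, since otherwise $m-d+1$ entries would be equal and $w<d$. Take a ballot $\sigma$ with the $d$ members of $Y\setminus X$ in the first $d$ positions, and $d$ candidates from outside $Y$ in the last $d$ positions. Start with the $K$ ballots obtained from $\sigma$ by cyclically renaming the members of $Y$. Add many copies of the set of all ballots that rank $Y$ above $C\setminus Y$. By symmetry the members of $Y$ are tied. Each copy increases their lead over every other candidate, because the mean of the first $K$ entries of $\alpha$ exceeds the mean of the rest. Take enough copies to make the lead greater than $\alpha_1-\alpha_m$.

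Now let the voter who cast $\sigma$ exchange positions $i$ and $m-d+i$ for all $i\leq d$. The members of $Y\setminus X$ lose points, the members of $X$ keep their scores, and no other candidate catches up. The new winner set is $X$, so the change is a better-reply.

For (1), take $d=q=2$. Then $X=\{1,3\}$ and $Y=\{1,2,3,4\}$, and all three alternatives of Lemma~\ref{lemma:free} fail at $t=2$. So $X\rhd Y$ is false, and some linear extension of $\rhd$ ranks $Y$ above $X$.

For (3), let $c'=c/2$, with $c<1/48$ as in the proof of Theorem~\ref{th:lower}. If $m<64$ the claimed bounds are negative, so assume $m\geq64$. Take
$$d=\min\{w,\ceil{\log\sqrt m}\},\qquad q=\floor{m/d}-1.$$
Then $2\leq d\leq\sqrt m/2$ and $q\geq\sqrt m$. For a nonzero pair $(a,b)$ we have $aK-bk=d(aq-b(q-1))$. Either this has absolute value at least $d\geq2$, or it is zero and $b$ is a positive multiple of $q$. Hence
$$E(k,K)\geq\min\{d,\log q\}\geq\tfrac12\min\{w,\log m\},\qquad \Eo(k,K)\geq\log q\geq\tfrac12\log m.$$
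Theorem~\ref{th:lower} gives both bounds in (3).
\end{proof}

\end{document}
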